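# BR-FL: Optimal Contraction and Noise Terms for Second-Order Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In second-order over-the-air federated learning (FL), the parameter server (PS) combines noisy gradient aggregates with an estimate of the inverse Hessian. For an estimate of relative error $\delta$ and a loss of condition number $\kappa$, the convergence theorem of GP-FL contracts by the factor $\kappa\delta$ per round and stalls at a noise floor. We give a server-side method, BR-FL, that uses the same uplink and works for every $\delta$. Its contraction factor is $\rho=(\sqrt{1+2\mu}-1)/(\sqrt{1+2\mu}+1)$, where $\mu=\min\{\kappa\delta,(\kappa-1)/2\}$. After $T$ rounds, its mean squared error exceeds the Cramér–Rao value by $\mathcal O(T^{-3/2})$, and its error is a linear function of the averaged noise up to $\mathcal O(\log T/T)$. Lower bounds show that the factor $\rho$, the exponent $3/2$ and the logarithm are all optimal. The best exponent we know of for earlier methods that see each noise sample only once is $5/4$.

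## I. Introduction

Over-the-air computation lets the clients of an FL system transmit simultaneously, so that the channel itself sums their gradients [2]. The cost of training is then governed by the number of rounds. Curvature information can reduce this number [3], but it has to be used together with gradients that are corrupted by receiver noise.

### A. Second-Order Wireless FL

Hamidi, Bereyhi, Asaad and Poor [1] proposed GP-FL, in which the PS estimates the Hessian and takes damped Newton steps. Let the loss be $\lambda$-strongly convex and $L$-smooth, and put $\kappa=L/\lambda$. Suppose that the inverse Hessian is known to relative error $\delta$, and that the aggregation noise has expected norm at most $\sigma$. Their main result [1, Theorem 1] has the form

$$
\mathbb E\|\theta_t-\theta^\star\|\le(\kappa\delta)^t\|\theta_0-\theta^\star\|+\frac{1-(\kappa\delta)^t}{1-\kappa\delta}\Big(\mathcal N_t+(1+\delta)\frac\sigma\lambda\Big).\tag{1}
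$$

Here $\mathcal N_t$ is the error bound of the damped Newton method in [4]. For an $M$-Lipschitz Hessian, it decays doubly exponentially after about $2M\|\nabla f(\theta_0)\|/\lambda^2$ rounds.

### B. Motivation and Contributions

The bound (1) needs $\delta<1/\kappa$, and its noise term does not vanish. Its damped phase is at least proportional to $M\|\theta_0-\theta^\star\|/\lambda$. We improve all three parts by changing only the PS.

- **Noise.** The floor is replaced by the Cramér–Rao error, with constant one and a second-order term $\mathcal O(T^{-3/2})$ in mean square. The main new device is a step size that first decreases and then *increases* toward the last round.
- **Contraction.** The factor $\kappa\delta$ is replaced by $\rho\le\kappa\delta/2$, which is below one for every $\delta$.
- **Damped phase.** Without noise, its length drops to $(MR/\lambda)^{2/7}$ up to logarithms, where $R$ bounds the initial distance.

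In the regime $\delta<1/\kappa$ of [1], our constants are absolute, and $\kappa$ enters only through a logarithm. We also prove lower bounds that match the noise and contraction terms.

### C. Related Works

Rates of order $1/T$ are known for first-order over-the-air FL [5], [6]. Iterate averaging attains the optimal constant asymptotically [7], [8]. Its second-order term in mean square was bounded by $\mathcal O(T^{-7/6})$ in [9] and by $\mathcal O(T^{-5/4})$ in [10]. The root-mean-square remainder $T^{-3/4}$ obtained by extrapolation in [11] also corresponds to the exponent $5/4$.

The closest result is ROOT-SGD [12], which reaches the exponent $3/2$. Like the recent instance-optimal method of [13], it evaluates one random sample at two points. An analog uplink cannot do this, because every transmission meets fresh noise. Stochastic cutting planes [14] tolerate such noise and depend only logarithmically on conditioning, but they lose logarithmic factors in the leading term. Methods with an additive error in the Hessian, rather than in its inverse, are studied in [15].

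Several of our tools are known. The first stage adapts Monteiro–Svaiter acceleration [16] with the momentum damping of [17]. Its exponent $2/7$ is optimal for deterministic methods even with exact Hessians, when $\kappa$ and the dimension are large [18]. The second stage uses the heavy-ball method [19]. The recursion of the third stage is due to Bather [20] and reappears as implicit gradient transport [21]; our contribution there is the schedule and its analysis. The lower bounds use the classical tridiagonal quadratic [22], the logarithmic cost of adaptive designs identified by Lai and Robbins [23], and the van Trees inequality [24].

### D. Notation

The Euclidean and operator norms are written $\|\cdot\|$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. For a sequence $(x_i)$, we write $\bar x_t=t^{-1}\sum_{i\le t}x_i$. Positive constants $C$ and $c$ depend only on an upper bound for the parameter $\mu$ in (2). The value of $C$ may change between occurrences, while $c$ is one fixed, sufficiently small constant.

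### E. Organization

Section II states the model. Sections III and IV construct the method, and Section V gives its guarantees and the lower bounds. Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Loss and Uplink Model

**Assumption 1.** The global loss $f:\mathbb R^d\to\mathbb R$ satisfies $\lambda I\preceq\nabla^2f\preceq LI$, and its Hessian is $M$-Lipschitz with $M>0$. Its minimizer satisfies $\|\theta_0-\theta^\star\|\le R$.

Put $\beta=M/\lambda$ and $H=\nabla^2f(\theta^\star)$. Enlarging $R$ if necessary, we take $R\ge1/\beta$.

*Remark 1.* The Lipschitz condition is not listed in [1], but the bound imported there from [4] requires it. Without it, the update of [1] need not converge. For $d=1$ and $\kappa>2$, take an odd $f'$ with $f''(a)=\lambda$ and $f'(a)=2\lambda a$. For small $a$, the learning rate of [1] equals one, and noiseless exact Newton steps alternate between $a$ and $-a$.

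**Assumption 2.** In round $t$, the PS broadcasts $\theta_t$ and receives $\nabla f(\theta_t)+\tilde n_t$, where $\tilde n_t\sim\mathcal N(0,\Gamma)$ is independent of the past.

The zero-forcing uplink of [1] produces white Gaussian noise whose variance is known to the PS. Given a uniform bound on that variance, as needed for (1), the PS can add artificial noise to meet Assumption 2. Corollary 3 treats more general noise. We write

$$
\sigma^2=\operatorname{tr}\Gamma,\qquad s=\sigma/\lambda,\qquad\nu^2=\operatorname{tr}(H^{-1}\Gamma H^{-1})\le s^2 .
$$

The Cramér–Rao value for $T$ rounds is $\nu^2/T$.

### B. Hessian Estimates

**Assumption 3** (the hypothesis of [1, Theorem 1]). After round $t$, the PS holds a matrix $\hat B_t$ with
$$\|\hat B_t^{-1}-\nabla^2f(\theta_t)^{-1}\|\le\delta\|\nabla^2f(\theta_t)^{-1}\|.$$

Define

$$
\mu=\min\Big\{\kappa\delta,\frac{\kappa-1}2\Big\},\qquad\rho=\rho(\mu)=\frac{\sqrt{1+2\mu}-1}{\sqrt{1+2\mu}+1}=\frac{2\mu}{(1+\sqrt{1+2\mu})^2}.\tag{2}
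$$

If $\mu=\kappa\delta$, let $P_t$ be the symmetric part of $\hat B_t^{-1}$. Otherwise, let $P_t=\frac12(\lambda^{-1}+L^{-1})I$. In both cases,

$$
\|P_t-\nabla^2f(\theta_t)^{-1}\|\le\mu/L.\tag{3}
$$

Only (3) is used below. Hence all our upper bounds also hold *without any Hessian estimate*, with $\mu=(\kappa-1)/2$. The PS knows $\lambda,L,M,R,\mu,\sigma$ and the horizon $T$.

## III. BR-FL: Reaching the Noise Level

In the first two stages, the PS averages repeated rounds when needed and treats the remaining noise as a bounded gradient error.

### A. Global Stage

**Lemma 1.** Given a point within distance $r$ of $\theta^\star$, let $K=(1+\beta r)^{2/7}$. The PS can find a point within distance $r/2$ from at most $CK\ln^2(\mathrm e\kappa K)$ gradient evaluations, provided each has error at most $10^{-7}\lambda r$.

*Proof.* The procedure and its analysis are in Appendix A. ∎

### B. Local Stage

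When $\mu\ge1$, the matrix $P_t$ can be singular or indefinite. A shift repairs this. The usual Hessian-weighted analysis would then lose a factor $\sqrt\kappa$, which we avoid by building the norm from the *error* of the shifted matrix.

**Lemma 2.** Let $\lambda I\preceq H_0\preceq LI$, and let $P$ be symmetric with $\|P-H_0^{-1}\|\le\mu/L$. For $a>0$, put $U=P+(\mu+a)I/L$. There is an inner product in which $UH_0$ is self-adjoint with spectrum in $[1,1+2\mu+a]$, and whose norm satisfies
$$\|x\|\le\|x\|_*\le\sqrt{1+2\mu/a}\,\|x\|.$$

*Proof.* The spectrum of $F=U-H_0^{-1}$ lies in $[a/L,(2\mu+a)/L]$. Take $\|x\|_*^2=\frac{2\mu+a}Lx^{\mathsf T}F^{-1}x$. The matrix $F^{-1}UH_0=F^{-1}+H_0$ is symmetric, and $UH_0$ is similar to $I+F^{1/2}H_0F^{1/2}$. ∎

A *cycle of length $k$* from $x_0$ uses the estimate $P$ obtained at $x_0$, with $a=2\mu/k$ and $\bar\rho=\rho(\mu+\mu/k)$. Starting with $x_{-1}=x_0$, it performs

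$$
x_{j+1}=x_j-(1-\bar\rho)^2U\tilde g_j+\bar\rho^2(x_j-x_{j-1}),\qquad0\le j<k,\tag{4}
$$

where $\tilde g_j$ is the gradient received at $x_j$.

**Lemma 3.** Suppose that $\|x_0-\theta^\star\|\le r$, that the gradient errors are at most $\lambda\xi$, and that $160k^4(\beta r^2+\xi)\le r$. Then
$$\|x_k-\theta^\star\|\le160k^4(\rho^kr+\beta r^2+\xi).$$

*Proof.* See Appendix B. ∎

## IV. BR-FL: Suppressing the Aggregation Noise

The last stage queries points $x_1,\dots,x_N$ and receives $y_t=\nabla f(x_t)+Hz_t$, where $Hz_t$ is the noise. Put $e_t=x_t-\theta^\star$ and $\varphi(e)=H^{-1}\nabla f(\theta^\star+e)-e$. Assumption 1 gives

$$
\|\varphi(e)\|\le\tfrac\beta2\|e\|^2,\qquad\|\varphi(e)-\varphi(\tilde e)\|\le\beta\max\{\|e\|,\|\tilde e\|\}\|e-\tilde e\|.\tag{5}
$$

For any choice of queries,

$$
\bar x_N-\theta^\star=-\bar z_N+H^{-1}\bar y_N-\frac1N\sum_{t=1}^N\varphi(e_t).\tag{6}
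$$

The first term is the Cramér–Rao error. Large steps reduce the second term, but they scatter the queries and enlarge the third. However, $\bar y_t$ has to be small only at $t=N$. We therefore let the running sum of the gradients wander and pull it back at the end, like a random-walk **br**idge.

Fix $U$ from Lemma 2 at $x_1$, with $a=\mu+1$. With $t'=N+2-t$ and $m=16(3\mu+2)$, set

$$
x_{t+1}=\bar x_t-(t+1)\eta_tU\bar y_t,\qquad\eta_t=\frac8{t+m}+\frac8{t'+m}.\tag{7}
$$

**Lemma 4.** Let $x_1$ and $U$ be fixed, with $\|e_1\|\le\zeta\le c/\beta$. Let the $z_t$ be i.i.d. centered Gaussian vectors with $\mathbb E\|z_t\|^2=v^2$, where $v^2\ell\le\zeta^2$ for some $\ell\ge\ln(\mathrm eN)$. There is a random vector $W$ with

$$
\|W\|_{L^2}\le C\zeta,\qquad|\mathbb E\langle N\bar z_N,W\rangle|\le C(\beta v^3\sqrt N+\zeta^2),\tag{8}
$$

such that, with probability at least $1-2\mathrm e^{-4\ell}$,
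$$\bar x_N-\theta^\star=-\bar z_N+W/N\quad\text{and}\quad\|\bar x_N-\theta^\star\|\le1/\beta .$$

*Proof.* See Appendix C. ∎

## V. Algorithm and Convergence Analysis

Choose a target $0<\varepsilon\le1/\beta$ for the deterministic error, and put

$$
\ell=\ln\frac{\mathrm eTR}\varepsilon,\qquad\Lambda=2+\ln\frac1{\beta\varepsilon},\qquad\zeta=\min\Big\{\frac c\beta,\ \varepsilon+s\sqrt\ell\Big\},\qquad b=\max\Big\{1,\Big\lceil\frac{s^2\ell}{\zeta^2}\Big\rceil\Big\}.
$$

**Algorithm 1 (BR-FL).**

1. Apply Lemma 1 with $r=R,R/2,\dots$ until the distance bound is at most $c/\beta$.
2. If $\zeta<c/\beta$, run cycles (4) until the bound is at most $\zeta$. Appendix D specifies the cycle lengths and the batch sizes of these two stages.
3. Spend one round to obtain $U$. Then run (7) with $b$ rounds per query, for as many queries $N$ as the horizon allows.
4. Output the projection $\hat\theta_T$ of $\bar x_N$ onto the ball of radius $2R$ around $\theta_0$.

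### A. Convergence Results

**Theorem 1.** Let Assumptions 1–3 hold, with any $\delta\ge0$. Put $Q=\varepsilon+s\sqrt\ell+\beta s^2\ell$ and

$$
T_0=\frac{\Lambda+C\ln^2\Lambda}{\ln(1/\rho)}+C\ln\Lambda+C\big[(\beta R)^{2/7}+\beta^2s^2\ell\big]\ln^2(\mathrm e\kappa\beta R),\tag{9}
$$

where the first term is zero if $\rho=0$. For $T>T_0$, the recursion (7) occupies a deterministic number $n\ge T-T_0$ of final rounds, and

$$
\mathbb E\|\hat\theta_T-\theta^\star\|^2\le\frac{\nu^2}n+C\frac{\beta\nu^3}{n^{3/2}}+C\frac{Q^2}{n^2}.\tag{10}
$$

Moreover, the remainder $\mathcal R_n=\hat\theta_T-\theta^\star+\frac1nH^{-1}\sum_{t=T-n+1}^T\tilde n_t$ satisfies

$$
\|\mathcal R_n\|_{L^2}\le CQ/n.\tag{11}
$$

*Proof.* See Appendix D. ∎

The first corollary describes the limits in which the problem parameters are fixed.

**Corollary 1.** If $\sigma=0$, accuracy $\varepsilon$ takes at most $(1+o(1))\ln(1/\varepsilon)/\ln(1/\rho)$ rounds when $\mu>0$, and $\mathcal O(\ln\ln(1/\varepsilon))$ rounds when $\mu=0$. If $\sigma>0$, then for all large $T$,

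$$
\mathbb E\|\hat\theta_T-\theta^\star\|^2\le\frac{\nu^2}T+C\frac{\beta\nu^3}{T^{3/2}},\qquad\|\mathcal R_n\|_{L^2}\le C\beta s^2\frac{\ln T}T,
$$

with $n=T-\mathcal O(\ln T)$. These two rates hold even without a Hessian estimate.

*Proof.* For $\sigma=0$, apply Theorem 1 with target $\varepsilon/C$. For $\sigma>0$, take $\varepsilon=1/\beta$, so that $T_0=\mathcal O(\ln T)$ and $Q=(1+o(1))\beta s^2\ln T$. ∎

The floor in the optimality gap of [1, Theorem 2] also disappears.

**Corollary 2.** Under the conditions of Theorem 1,
$$
\mathbb Ef(\hat\theta_T)-f(\theta^\star)\le\frac{\operatorname{tr}(H^{-1}\Gamma)}{2n}+\frac{M\nu^3+CL\nu Q}{n^{3/2}}+\frac{CLQ^2}{n^2}.
$$

*Proof.* Write $\hat\theta_T=\theta^\star-z+\mathcal R_n$, where $z\sim\mathcal N(0,H^{-1}\Gamma H^{-1}/n)$. By Assumption 1, the gap is at most
$$\tfrac12z^{\mathsf T}Hz+\tfrac M6\|z\|^3+L\|z\|\|\mathcal R_n\|+\tfrac L2\|\mathcal R_n\|^2.$$
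Take expectations, and use (11) and $\mathbb E\|z\|^4\le3\nu^4/n^2$. ∎

The next corollary allows iterate-dependent power control and light-tailed mini-batch errors.

**Corollary 3.** Replace Assumption 2 by the conditions $\mathbb E[\tilde n_t\mid\text{past}]=0$ and $\mathbb E[\exp(\|\tilde n_t\|^2/\sigma^2)\mid\text{past}]\le\mathrm e$. Then (11) still holds, and hence
$$
\|\hat\theta_T-\theta^\star\|_{L^2}\le\frac1n\Big(\sum_{t=T-n+1}^T\mathbb E\|H^{-1}\tilde n_t\|^2\Big)^{1/2}+\frac{CQ}n .
$$

*Proof.* See the end of Appendix D. ∎

### B. Lower Bounds

A *PS rule* chooses its queries and its output from the received gradients and Hessian estimates.

**Theorem 2.** Fix $\lambda<L$ and $M,R,\delta>0$. In each statement below, the instance satisfies Assumptions 1–3.

1. Let $\sigma=0$ and $d\ge2T+3$. Every deterministic PS rule has an instance with
$$\|\hat\theta_T-\theta^\star\|\ge\sqrt{1-\rho^2}\,\rho^TR.$$
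2. Let $\sigma>0$, $d=1$ and $T$ be sufficiently large. Every randomized PS rule has an instance with $\nu\ge11s/12$ and
$$\mathbb E|\hat\theta_T-\theta^\star|^2\ge\frac{\nu^2}T+\frac{\beta\nu^3}{12\,T^{3/2}}.$$
3. In the setting of part 2, let $T-T^{4/5}\le n\le T$. Every randomized PS rule has an instance with $\nu\ge11s/12$ and
$$\mathbb E|\mathcal R_n|\ge\frac{\beta\nu^2\ln T}{500\,T}.$$

*Proof.* See Appendix E. ∎

Thus $\rho$ is the exact dimension-free contraction factor. In the regime of [1], both correction terms in Corollary 1 are worst-case optimal up to absolute constants.

## VI. Conclusion

The restriction $\delta<1/\kappa$ and the noise floor in (1) come from the update rule. With the same information, the PS can attain the optimal contraction factor and the Cramér–Rao error with an optimal second-order term.

BR-FL needs the horizon and the problem parameters in advance. We have not shown that the Gaussian-process estimator of [1] achieves any particular $\delta$, although convergence no longer depends on this. For large $\mu$, the best dependence of the global stage and of the constants $C$ on $\mu$ remains open.

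## Appendix A: Proof of Lemma 1

Replace $M$ by $M+\lambda/r$, and rescale the variable and the loss so that $r=M=1$. This preserves $\kappa$ and $\mu$, and gives $\lambda=K^{-7/2}$. The gradient errors are at most $\epsilon=10^{-7}\lambda$. Put $\chi=1+2\mu$ and $\Delta=15\cdot10^{-7}K^{-2}$.

*Proximal subproblem.* Let $K^{-3/2}/5\le\gamma\le1$ and $\tilde\gamma\ge\gamma$. Consider minimizing $\phi=f+\frac{\tilde\gamma}2\|\cdot-y\|^2$ over the ball of radius $\gamma/2$ around $y$. With $P$ obtained at $y$, (3) gives
$$\nabla^2f(y)^{-1}\preceq P+\mu I/L\preceq\chi\nabla^2f(y)^{-1}.$$
Hence $B=(P+\mu I/L)^{-1}+\tilde\gamma I$ satisfies $B/2\preceq\nabla^2\phi\preceq2\chi B$ on the ball, and $\tilde\gamma I\preceq B\preceq(L+\tilde\gamma)I$.

Run projected gradient descent from $y$ in the $B$-norm, with step $1/(2\chi)$. Each step multiplies the $B$-distance to the minimizer by at most $1-1/(4\chi)$ and adds at most $\epsilon/(2\chi\sqrt{\tilde\gamma})$. After $C\ln(\mathrm e\kappa K)$ steps, the output $\hat x$ has Euclidean error at most $3\epsilon/\gamma\le\Delta\le\gamma/8$.

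Try $\tilde\gamma=\gamma,2\gamma,4\gamma,\dots$, and accept the first value with $\|\hat x-y\|\le\gamma/4$. If $\|y-\theta^\star\|\le2$, the exact displacement is at most $2L/\tilde\gamma$, so $C\ln(\mathrm e\kappa K)$ trials suffice. At the accepted value, the exact minimizer $\tilde x$ is interior. Thus $\nabla f(\tilde x)=\tilde\gamma p$, where $p=y-\tilde x$.

Call the step *damped* if $\tilde\gamma>\gamma$. In that case, the unconstrained displacement $p_1$ for $\tilde\gamma/2$ has norm at least $\gamma/8$. Monotonicity of $\nabla f$ gives $\langle2p-p_1,p_1-p\rangle\ge0$, which implies $\|p\|\ge\|p_1\|/2\ge\gamma/16$.

*Outer iteration.* Start with $A=0$, and with $x=w$ equal to the given point. While $A<32/\lambda$, put $\gamma=(1+A)^{-3/7}$, let $a>0$ solve $\gamma a^2=A+a$, and set $y=(Ax+aw)/(A+a)$. Solve the subproblem at $y$. With $\alpha=\gamma/\tilde\gamma$, update

$$
A_+=A+\alpha a,\qquad x_+=\frac{(1-\alpha)Ax+\alpha(A+a)\hat x}{A_+},\qquad w_+=w-a\gamma(y-\hat x).
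$$

Throughout, $\gamma\ge K^{-3/2}/5$, $a\ge1$, $(1+A)^{2/7}\le3K$ and $a\gamma\le1+\sqrt{A\gamma}\le4K$.

Let $x^\circ$ follow the update of $x$ with $\tilde x$ in place of $\hat x$, so that $\|x-x^\circ\|\le\Delta$. Put $E=f(x^\circ)-f(\theta^\star)$ and $\Psi=AE+\frac12\|w-\theta^\star\|^2$. By convexity,

$$
A_+E_+\le AE+\gamma\big\langle p,\,-(A+a)p+A(x-x^\circ)+a(w-\theta^\star)\big\rangle .
$$

Adding the expansion of $\frac12\|w-a\gamma p-\theta^\star\|^2$ and using $\Delta\|p\|\le\|p\|^2/4+\Delta^2$, we obtain

$$
A_+E_++\tfrac12\|w-a\gamma p-\theta^\star\|^2\le\Psi-\tfrac14(A+a)\gamma\|p\|^2+(a\gamma\Delta)^2.
$$

The point $w_+$ is within $a\gamma\Delta\le1$ of $w-a\gamma p$. Therefore, while $\Psi\le1$,

$$
\Psi_+\le\Psi-\tfrac14(A+a)\gamma\|p\|^2+16K\Delta.
$$

Initially $\Psi\le1/2$. Over the first $\lceil3100K\rceil$ steps, the terms $16K\Delta$ sum to less than $1/2$. So $\Psi\le1$ during these steps, and the subtracted terms sum to at most one. Also $\|w-\theta^\star\|\le\sqrt2$ and $\|\hat x-\theta^\star\|\le\|y-\theta^\star\|+\Delta$, which give $\|y-\theta^\star\|\le2$ by induction.

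A damped step subtracts at least $(1+A)\gamma^3/1024\ge1/(3072K)$, so there are at most $3072K$ such steps. An undamped step increases $A$ by $a\ge(1+A)^{5/7}$, and hence increases $(1+A)^{2/7}$ by at least $2^{2/7}-1>1/5$. There are at most $15K$ of these. The loop therefore ends within $3100K$ steps.

At that point, $\frac\lambda2\|x^\circ-\theta^\star\|^2\le1/A\le\lambda/32$. Thus $\|x-\theta^\star\|\le1/4+\Delta\le1/2$. ∎

## Appendix B: Proof of Lemma 3

Let $H_0=\nabla^2f(x_0)$, $e_j=x_j-\theta^\star$ and $p_j=U(\tilde g_j-H_0e_j)$. Define $G_{-1}=0$, $G_0=I$ and

$$
G_{j+1}=SG_j-\bar\rho^2G_{j-1},\qquad S=(1+\bar\rho^2)I-(1-\bar\rho)^2UH_0 .
$$

By Lemma 2, $S$ is self-adjoint with spectrum in $[-2\bar\rho,2\bar\rho]$, in a norm within a factor $\sqrt{k+1}$ of the Euclidean norm. The matrix $G_j$ is $\bar\rho^j$ times the $j$th Chebyshev polynomial of the second kind at $S/(2\bar\rho)$. Hence $\|G_j\|_*\le(j+1)\bar\rho^j$. If $\mu=0$, then $S=0$ and the same bound holds in the Euclidean norm.

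Solving (4) gives
$$e_j=(G_j-\bar\rho^2G_{j-1})e_0-(1-\bar\rho)^2\sum_{i<j}G_{j-1-i}p_i.$$
Since $\sum_{j\ge0}(j+1)\bar\rho^j=(1-\bar\rho)^{-2}$, it follows that

$$
\|e_j\|\le\sqrt{k+1}\Big[(2j+1)\bar\rho^jr+\max_{i<j}\|p_i\|\Big].\tag{12}
$$

We have $\|U\|\le1/\lambda+4\mu/L\le3/\lambda$. If $\|e_i\|\le6k^{3/2}r$, then

$$
\|p_i\|\le3\big(\xi+\beta r\|e_i\|+\tfrac\beta2\|e_i\|^2\big)\le108k^3(\xi+\beta r^2)\le r.
$$

By (12) and induction, these bounds hold throughout the cycle. Since $\rho(\mu)/\mu$ is decreasing, $\bar\rho^k\le(1+1/k)^k\rho^k\le\mathrm e\rho^k$. Taking $j=k$ in (12) proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Every centered Gaussian vector $X$ satisfies

$$
\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2,\qquad\Pr\big(\|X\|^2>20\ell\,\mathbb E\|X\|^2\big)\le2\mathrm e^{-5\ell}.\tag{13}
$$

Both follow from Jensen's inequality, since $\|X\|^2/\mathbb E\|X\|^2$ is a convex combination of $\chi_1^2$ variables. For the second, apply Markov's inequality to the exponential moment at $1/4$.

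*Step 1: the linear response.* Put $J=UH$ and $H_1=\nabla^2f(x_1)$. In the norm of Lemma 2, which is within a factor $\sqrt3$ of the Euclidean norm, $UH_1$ is self-adjoint with spectrum in $[1,3\mu+2]$. Since $\|U\|\le3/\lambda$, we have $\|J-UH_1\|_*\le3\sqrt3\beta\zeta\le1/2$. As $\eta_t\le1/(3\mu+2)$, this gives $\|I-\eta_tJ\|_*\le1-\eta_t/2$ and $\|J\|\le C$. Comparing $\sum\eta_i$ with integrals, we find that $\Phi_{t,j}=\prod_{i=j}^{t-1}(I-\eta_iJ)$ satisfies

$$
\|\Phi_{t,j}\|\le C(j/t)^4(t'/j')^4,\qquad j\le t.\tag{14}
$$

Let $w_t=z_t+\varphi(e_t)$ and $u_t=H^{-1}\bar y_t=\bar e_t+\bar w_t$. By (7),

$$
u_{t+1}=(I-\eta_tJ)u_t+\frac{w_{t+1}-\bar w_t}{t+1},\qquad e_{t+1}=\big(I-(t+1)\eta_tJ\big)u_t-\bar w_t .
$$

Put $\tau_t=\min\{t,t'\}$. In $u_t$, the coefficient of $e_1$ is $\Phi_{t,1}$, and the coefficient of $w_i$ is
$$\frac{\Phi_{t,i}}i-\sum_{j=i+1}^t\frac{\Phi_{t,j}}{j(j-1)}.$$
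By (14) and $\sum_{j\le t}(t'/j')^4\le2\tau_t$, the latter has norm at most $Ct^{-1}(t'/i')^4+C\tau_t/t^2$. The matrix multiplying $u_t$ in $e_{t+1}$ has norm at most $Ct/\tau_t$.

Define also $e_{N+1}:=Nu_N$. Its multiplier obeys the same bound, since $\tau_N\le2$. For $1\le t\le N+1$, we thus have

$$
e_t=a_t+\sum_{i<t}G_{t,i}\big(z_i+\varphi(e_i)\big),\qquad\|a_t\|\le\frac{C\zeta}t,\qquad\|G_{t,i}\|\le C\omega_{t,i},\tag{15}
$$

where $a_t$ and $G_{t,i}$ are deterministic and $\omega_{t,i}=1/t+(t')^3/(i')^4$. With sums taken over $i<t$,

$$
\sum\omega_{t,i}\le2,\quad\sum\omega_{t,i}^2\le\frac4{\tau_t},\quad\sum\frac{\omega_{t,i}}{\tau_i}\le\frac C{\tau_t^{3/4}},\quad\sum\frac{\omega_{t,i}}{i\sqrt{\tau_i}}\le\frac Ct.\tag{16}
$$

The first two bounds follow from $i'>t'$ and $\omega_{t,i}\le2/\tau_t$. For the others, note that $\omega_{t,i}\le3/t$ when $i\le i'$, and that $i\ge t/2$ otherwise. The third sum is then at most $4(1+\ln t)/t+1/t'$, and the fourth is at most $(3/t)\sum i^{-3/2}+4/t$.

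*Step 2: truncation.* Let $\bar\zeta=C_1\zeta$. We first choose $C_1$ large and then $c$ small, so that $\beta\bar\zeta$ is as small as needed. Let $\varphi_i(e)$ be the value of $\varphi$ at the projection of $e$ onto the centered ball of radius $2\bar\zeta/\sqrt{\tau_i}$. Each $\varphi_i$ satisfies (5), and also

$$
\|\varphi_i(e)\|\le\min\big\{\beta\bar\zeta\|e\|/\sqrt{\tau_i},\ 2\beta\bar\zeta^2/\tau_i\big\}.\tag{17}
$$

From now on, $e_t$ denotes the solution of (15) with $\varphi_i(e_i)$ in place of $\varphi(e_i)$. Write $e_t=q_t+d_t$, where $q_t=\sum_{i<t}G_{t,i}z_i$. The vector $q_t$ is Gaussian, and $\|q_t\|_{L^4}\le Cv/\sqrt{\tau_t}$ by (13) and (16). By (16) and (17), we always have

$$
\|d_t\|\le C\zeta/t+C\beta\bar\zeta^2\tau_t^{-3/4}\le\bar\zeta/\sqrt{\tau_t}.
$$

By (13), with probability at least $1-2\mathrm e^{-4\ell}$ we also have $\|q_t\|\le\bar\zeta/\sqrt{\tau_t}$ for all $t\le N$. On this event no projection is active, so the truncated and actual sequences coincide. In particular, $\|\bar x_N-\theta^\star\|\le2\bar\zeta\le1/\beta$, and (6) gives the required identity with

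$$
W=e_{N+1}-\sum_{t=1}^N\varphi_t(e_t).
$$

*Step 3: moments.* By (17),
$$\|d_t\|_{L^4}\le\frac{C\zeta}t+C\beta\bar\zeta\sum_{i<t}\frac{\omega_{t,i}}{\sqrt{\tau_i}}\|e_i\|_{L^4}.$$
Since $\beta\bar\zeta$ is small, induction with the last two bounds of (16) yields

$$
\|d_t\|_{L^4}\le v\tau_t^{-3/4}+C\zeta/t,\qquad\|e_t\|_{L^4}\le Cv\tau_t^{-1/2}+C\zeta/t.\tag{18}
$$

Using (5) and $\sum_t1/\tau_t\le C\ell$, we obtain
$$\|W\|_{L^2}\le C(v+\zeta+\beta v^2\ell+\beta\zeta^2)\le C\zeta.$$

*Step 4: the cross term.* Put $Z_t=\sum_{i\le t}z_i$, and split

$$
W=q_{N+1}-\sum_t\varphi_t(q_t)+d_{N+1}-\sum_t\big[\varphi_t(e_t)-\varphi_t(q_t)\big].
$$

For the first two terms, write $q_t=S_t\bar z_N+q_t^\perp$ with $S_t=\sum_iG_{t,i}$, so that $\|S_t\|\le C$. The vector $q_t^\perp$ is a function of the differences $z_i-\bar z_N$, and is therefore independent of $Z_N$. It follows that $|\mathbb E\langle Z_N,q_{N+1}\rangle|\le Cv^2$ and $\mathbb E\langle Z_N,\varphi_t(q_t^\perp)\rangle=0$. By (5) and Hölder's inequality,

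$$
|\mathbb E\langle Z_N,\varphi_t(q_t)\rangle|\le v\sqrt N\cdot C\beta\frac v{\sqrt{\tau_t}}\cdot\frac v{\sqrt N}.
$$

These bounds sum to at most $C\beta v^3\sqrt N$.

For the third term, (5), (16) and (18) give
$$\|d_{N+1}\|_{L^2}\le\frac{C\zeta}N+C\beta\sum_i\omega_{N+1,i}\|e_i\|_{L^4}^2\le C\Big(\frac\zeta N+\beta v^2\Big).$$
Its contribution is at most $C(v\zeta+\beta v^3\sqrt N)$.

In the last term, the summand with index $t$ depends only on $z_1,\dots,z_{t-1}$. We may therefore replace $Z_N$ by $Z_{t-1}$. By (5) and (18), the total contribution is at most

$$
C\beta v\sum_{t\le N}\sqrt t\Big(\frac{v^2}{\tau_t^{5/4}}+\frac{v\zeta}{t\sqrt{\tau_t}}+\frac{\zeta^2}{t^2}\Big)\le C\big(\beta v^3\sqrt N+\beta\zeta v^2\ell+\beta v\zeta^2\big).
$$

Since $v^2\ell\le\zeta^2$ and $\beta\zeta\le1$, the four contributions give (8). ∎

## Appendix D: Proof of Theorem 1

Let $\mathcal E$ be the event that every gradient in the first two stages, averaged over a batch of $j$ rounds, has error at most $5\sigma\sqrt{\ell/j}$. There are at most $T\le\mathrm e^\ell$ batches, so $\Pr(\mathcal E)\ge1-2\mathrm e^{-4\ell}$ by (13). We first count rounds on $\mathcal E$.

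*Stage 1.* At radius $r$, use batches of size $1+\lceil Cs^2\ell/r^2\rceil$, which meet the tolerance of Lemma 1. Summing the cost over the radii $r=R2^{-j}>c/\beta$ gives the last term of (9).

*Stage 2.* If this stage is run, then $\zeta=\varepsilon+s\sqrt\ell$, and a single round has error at most $5\lambda\zeta$. Choose a constant $k_0$ with $160k_0^4\rho^{k_0}\le1/4$. By Lemma 3, a cycle of length $k_0$ with a sufficiently large constant batch size halves any distance bound $r\in[\zeta,c/\beta]$. Call this a *short* cycle.

Let $k_*\le C\Lambda$ be the least positive integer with $\rho^{k_*}\le\beta\varepsilon$, and put $D=480k_*^4$. Proceed as follows, stopping as soon as $r\le\zeta$.

1. Run short cycles until $r\le1/(2D\beta)$.
2. While $r>5D\zeta$, put $r_+=\max\{D\beta r^2,5D\zeta\}$. Run an unbatched cycle whose length $k$ is the least positive integer with $D\rho^kr\le r_+$.
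3. Run short cycles until $r\le\zeta$.

In step 2, $r_+/(Dr)\ge\beta\varepsilon$, so $k\le k_*$. Each of the three terms in Lemma 3 is then at most $r_+/3$. Since $r_+\le r$, the lemma applies and gives the new bound $r_+$.

The quantity $D\beta r\le1/2$ is squared in every such cycle except the last, so there are $j_*\le C\ln\Lambda$ of them. Each has length at most $1+\ln(Dr/r_+)/\ln(1/\rho)$. By telescoping, their total length is at most
$$j_*+\frac{\Lambda+j_*\ln D}{\ln(1/\rho)}.$$
The short cycles take at most $C\ln D\le C\ln\Lambda$ rounds. This gives the first two terms of (9).

The PS stops the two stages at these deterministic budgets and discards unused rounds. Since $b\le1+C\beta^2s^2\ell$, we can allocate $n=bN\ge T-T_0$ final rounds to (7).

*Stage 3.* Condition on the history before these rounds, on $\mathcal E$. Lemma 4 applies with $v=\nu/\sqrt b$. On its event, the final projection is inactive because $1/\beta\le R$. By (8),

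$$
\mathbb E\Big\|-\bar z_N+\frac WN\Big\|^2\le\frac{v^2}N+C\frac{\beta v^3}{N^{3/2}}+C\frac{\zeta^2}{N^2},\qquad\Big\|\frac WN\Big\|_{L^2}\le\frac{C\zeta}N .
$$

Here $v^2/N=\nu^2/n$ and $\zeta/N=b\zeta/n$, with $b\zeta\le\zeta+s^2\ell/\zeta\le CQ$.

The probability that either event fails is $p\le4\mathrm e^{-4\ell}\le4(\varepsilon/(TR))^4$. Since $\|\hat\theta_T-\theta^\star\|\le3R$ always, failure adds at most $9R^2p\le C\varepsilon^2/T^2$ to the mean squared error. It adds at most $3R\sqrt p+\|\bar z_N\|_{L^4}p^{1/4}\le C(\varepsilon+s)/T$ to $\|\mathcal R_n\|_{L^2}$. This proves (10) and (11). ∎

*Proof of Corollary 3.* The proof of (11) does not use Step 4 of Appendix C. It uses Gaussianity only through (13), applied to noise sums with deterministic matrix weights. Martingale differences $X_i$ in $\mathbb R^d$ with $\mathbb E[\exp(\|X_i\|^2/\sigma_i^2)\mid\text{past}]\le\mathrm e$ satisfy [25]

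$$
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge\sqrt2(1+x)\big(\sum_i\sigma_i^2\big)^{1/2}\Big)\le\mathrm e^{-x^2/3},\qquad x\ge0.
$$

This supplies the same tail and fourth-moment bounds, with $v=s/\sqrt b$ and larger absolute constants. The last claim follows from the orthogonality of martingale differences. ∎

## Appendix E: Proof of Theorem 2

Take $\theta_0=0$.

*Part 1.* Let $\Xi$ be the tridiagonal matrix of order $T+1$ with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\rho)$. Then $0\preceq\Xi\preceq4I$. Put $x^\circ=(\rho^i)_{i=1}^{T+1}$. Since $(1-\rho)^2/\rho=2/\mu$, the vector $(I+\frac\mu2\Xi)x^\circ$ is supported on its first coordinate.

For a matrix $V$ with orthonormal columns $v_1,\dots,v_{T+1}\in\mathbb R^{d-1}$, take the quadratic loss with

$$
H=\operatorname{diag}\Big(\lambda,\ \frac L{1+2\mu}\big(I+\tfrac\mu2V\Xi V^{\mathsf T}\big)\Big),\qquad\theta^\star=\Big(0,\ \frac{RVx^\circ}{\|x^\circ\|}\Big).
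$$

The fixed matrix $\hat B^{-1}=\operatorname{diag}(1/\lambda,(1+\mu)I/L)$ has error at most $\mu/L\le\delta\|H^{-1}\|$.

Regard the output as query $T+1$. Choose $v_t$ orthogonal to the earlier columns and to the second blocks of the first $t$ queries. The dimension allows this choice. It is consistent because the gradient at query $t$ then involves only $v_1,\dots,v_t$. The output is orthogonal to $(0,v_{T+1})$, so its error is at least $R\rho^{T+1}/\|x^\circ\|\ge R\sqrt{1-\rho^2}\,\rho^T$.

*An auxiliary bound.* Fix $h\in(\lambda,L)$ with $h\le12\lambda/11$, and put $\nu=\sigma/h$. Draw the minimizer $\vartheta$ from the density $p(\vartheta)=R^{-1}\cos^2(\pi\vartheta/(2R))$ on $[-R,R]$, whose Fisher information is $\pi^2/R^2$. Suppose that $f'(x)=g(x-\vartheta)$ with $0\le g'\le h$, and that the Hessian estimate is the constant $h$. Then, for all sufficiently small $a$ with $a\le\nu/\sqrt t$,

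$$
\Pr\big(|\theta_t-\vartheta|\ge a/2\big)\ge1/5.\tag{19}
$$

Indeed, the laws of the first $t-1$ rounds under $\vartheta$ and $\vartheta+a$ have relative entropy at most $th^2a^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two conditional probabilities of the event in (19) therefore sum to at least $1/2$. Integrate against $\min\{p(\vartheta),p(\vartheta+a)\}$, whose mass is at least $4/5$ when $a/R$ is small.

In both remaining constructions, $f''(\vartheta)=h$, the function $f''$ is $M$-Lipschitz, and $\sup|f''-h|\to0$ as $T\to\infty$. Thus Assumptions 1 and 3 hold with $\hat B_t=h$ for large $T$.

*Part 2.* Let $a=\nu/\sqrt T$, $g(0)=0$ and $g'(e)=h-M\min\{|e|,a\}$. By (19), the averaged Fisher information of the transcript is

$$
\mathcal I=\frac1{\sigma^2}\sum_{t=1}^T\mathbb E\,g'(\theta_t-\vartheta)^2\le\frac T{\nu^2}\Big(1-\frac{Ma}{10h}\Big).
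$$

The van Trees inequality [24] bounds the Bayes risk from below by $1/(\mathcal I+\pi^2/R^2)$. For large $T$, this is at least $\nu^2/T+M\nu^3/(11hT^{3/2})$. Since $11h\le12\lambda$, the claim holds for some $\vartheta$.

*Part 3.* Let $a=\nu T^{-2/5}$ and $\psi(e)=\frac M2a^2e^2/(a^2+e^2)$. Then $|\psi''|\le M$, $|\psi'|\le Ma$ and
$$\tfrac M4\min\{e^2,a^2\}\le\psi(e)\le\tfrac M2a^2.$$

Let $\mathbb P_\pm$ be the joint laws of $\vartheta$, the transcript and the output for $g_\pm(e)=he\pm\psi(e)$. Let $\mathbb P_0$ be the law for $g(e)=he$. By Pinsker's inequality, each of $\mathbb P_\pm$ is within total variation $\sqrt TMa^2/(4\sigma)=\mathcal O(T^{-3/10})$ of $\mathbb P_0$.

Let $\tilde g_t$ be the gradient received in round $t$. With sums over the last $n$ rounds, put

$$
X=\hat\theta_T-\frac1n\sum_t\Big(\theta_t-\frac{\tilde g_t}h\Big),\qquad Y=\frac1{nh}\sum_t\psi(\theta_t-\vartheta).
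$$

Under $\mathbb P_\pm$, we have $\mathcal R_n=X\mp Y$. Also $0\le2Y\le y_*:=Ma^2/h=\mathcal O(T^{-4/5})$, so that
$$\min\{|X-Y|,y_*\}+\min\{|X+Y|,y_*\}\ge2Y.$$
Changing measure in these two bounded terms gives

$$
\mathbb E_+|\mathcal R_n|+\mathbb E_-|\mathcal R_n|\ge2\,\mathbb E_0Y-\mathcal O(T^{-11/10}).
$$

All rounds $t>T^{4/5}$ are among the last $n$. For each of them, apply (19) under $\mathbb P_0$ with separation $\nu/\sqrt t\le a$. This gives

$$
\mathbb E_0Y\ge\frac M{4hT}\sum_{T^{4/5}<t\le T}\frac{\nu^2}{20t}=(1-o(1))\frac{M\nu^2\ln T}{400\,hT}.
$$

Since $400h<500\lambda$, the claim holds for one of the two signs and some $\vartheta$. ∎
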